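# Testing matrix product states with a state-preparation oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qudit state is a matrix product state (MPS) of bond dimension $r$ if its Schmidt rank is at most $r$ across every cut of the chain. Soleimanifar and Wright showed that, for fixed $r\ge2$ and constant distance, testing this property takes between $\Omega(n^{1/2})$ and $O(n)$ copies. We ask what it costs when the tester can instead query a unitary that prepares the state, together with its inverse.

For every fixed bond dimension and every fixed distance $\delta\le 1/\sqrt2$, we determine the exponent of $n$, and find that it takes only three values. Product states need $\Theta(1)$ queries. Bond dimension two needs $\Theta(n^{1/3})$. Bond dimension three needs $\Theta(n^{1/2})$, and so does every larger fixed bond dimension, up to a factor of $O(\log^{3/2}n)$. Our testers have perfect completeness and work for all local dimensions. Our lower bounds allow two-sided error and use qudits of dimension $r+1$.

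Bond dimension two thus enjoys the quantum speedup for finding collisions, but bond dimension three does not inherit the speedup for triple collisions. We prove this by hiding the violated cuts among decoys whose Schmidt coefficients occupy many different scales.

## 1 Introduction

Our subject is the cost of checking that a quantum state has small bond dimension.

**Definition 1.1 (Matrix product states).** Let $|\psi\rangle\in\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$, with $n\ge2$. For $k\in[n-1]$, *cut $k$* separates the *prefix* $\{1,\dots,k\}$ from the *suffix* $\{k+1,\dots,n\}$. The set $\mathrm{MPS}(r)$ consists of the states with Schmidt rank at most $r$ across every cut. These are the MPS with open boundary conditions. We write
$$\mathrm{Overlap}_r(|\psi\rangle)=\max_{|\phi\rangle\in \mathrm{MPS}(r)}|\langle\phi|\psi\rangle|^2,$$
and call $|\psi\rangle$ *$\delta$-far* from $\mathrm{MPS}(r)$ if this is at most $1-\delta^2$.

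Most work on this problem gives the tester copies of $|\psi\rangle$. For $r=1$, Harrow and Montanaro [HM13] showed that $O(1/\delta^2)$ copies suffice. For $r\ge2$, Soleimanifar and Wright [SW22] gave an *MPS tester* using $O(nr^2/\delta^2)$ copies, and proved a lower bound of $\Omega(\sqrt n/\delta^2)$. Chen, Wang and Zhang [CWZ24] improved the lower bound's dependence on $r$. When $r$ is at least logarithmic in $n$, nearly matching lower bounds were proved by Lovitz and Lowe [LL24] for one-sided error and by Wang [Wan26] for two-sided error.

A state made on a quantum computer comes with a circuit, and that circuit can be run backwards. This suggests the following model.

**Definition 1.2 (Query tester).** A *query tester for $\mathrm{MPS}(r)$* has black-box access to a unitary $U$ with $U|0\rangle=|\psi\rangle$. A query is one use of $U$ or $U^\dagger$, possibly controlled. For every such $U$, the tester must satisfy two conditions.

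- (Completeness) If $|\psi\rangle\in\mathrm{MPS}(r)$, it accepts with probability at least $2/3$. Completeness is *perfect* if this probability is $1$.
- (Soundness) If $|\psi\rangle$ is $\delta$-far from $\mathrm{MPS}(r)$, it accepts with probability at most $1/3$.

Let $\mathsf Q_r(n,\delta)$ be the least number of queries that suffices for all local dimensions.

To our knowledge, the only previous bounds for $r\ge2$ come from copy complexity. A query prepares a copy, so $\mathsf Q_r=O(nr^2/\delta^2)$. In the other direction, sample-to-query lifting ([TWZ25]; see [CWZ25]) says that the query complexity is at least the square root of the copy complexity, up to a constant. Applied to [Wan26], it gives $\widetilde\Omega(r\sqrt n/\delta)$ when $\Omega(\log n)\le r\le\exp(O(\sqrt n/\delta))$. For constant $r$ and $\delta$, however, the known bounds leave a gap between $n^{1/4}$ and $n$. We find the correct exponent.

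**Theorem 1.3 (Main theorem).** Fix $r\ge1$ and $0<\delta\le1/\sqrt2$. As $n\to\infty$,
$$
\mathsf Q_r(n,\delta)=\begin{cases}\Theta(1)&\text{if } r=1,\\ \Theta(n^{1/3})&\text{if } r=2,\\ \Theta(n^{1/2})&\text{if } r=3.\end{cases}
$$
If $r\ge4$, then $\mathsf Q_r(n,\delta)$ is $\Omega(n^{1/2})$ and $O(n^{1/2}\log^{3/2}n)$.

The case $r=1$ is already a consequence of [HM13]. The other cases follow from the three theorems below.

### 1.1 Two testers

The hard instance of [SW22] is a product of $n/2$ weakly entangled pairs. In each copy only a few pairs are excited, and a tester learns nothing useful until it sees the same pair excited twice. Their lower bound is therefore a birthday bound. The collision algorithm of Brassard, Høyer and Tapp [BHT98] suggests that queries could reduce it to $n^{1/3}$.

A general state has no pairs, and no known basis in which to look for excitations. Our *amplified MPS tester* needs neither. It prepares a batch of copies and then alternates two reflections. One is about the accepting subspace of the MPS tester, and the other is about $|\psi\rangle$ on the last copy alone. Each round costs two queries, whatever the size of the batch.

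**Theorem 1.4 (The amplified MPS tester).** Fix $r\ge1$. For every $x\ge1$ with $x^{r-1}\le n$, there is a query tester for $\mathrm{MPS}(r)$ with perfect completeness that makes
$$O_r\!\left(\frac{n}{\delta^2x}+\frac{x^{(r-1)/2}}{\delta}\right)$$
queries. In particular, $\mathsf Q_2=O(n^{1/3}/\delta^{4/3})$ when $\delta\ge n^{-1/2}$, and $\mathsf Q_3=O(\sqrt n/\delta^2)$.

The difficulty is to add up the evidence from different cuts, since one small Schmidt component may be visible at many of them. We do this with a soft truncation of the state, adapted from Liberty's Frequent Directions sketch [Lib13]. The discarded pieces are outcomes of a single measurement, so nothing is counted twice.

For $r\ge4$ it is better to search for one bad cut. This uses more standard tools.

**Theorem 1.5 (The cut-search tester).** For all $r\ge1$, there is a query tester for $\mathrm{MPS}(r)$ with perfect completeness that makes $O\big(r^{3/2}\log(2r)\cdot\sqrt n\,\log^{3/2}(n)/\delta\big)$ queries.

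### 1.2 Lower bounds from decoys

For $r=3$, the collision picture asks for three excitations of one pair. Liu and Zhandry [LZ19] showed that triple collisions in a sufficiently compressing random function with range $n$ take $\Theta(n^{3/7})$ queries to find. For higher multiplicities their exponents increase towards $1/2$ without reaching it. One might expect the same sequence here, but our lower bound rules this out.

**Theorem 1.6 (Query lower bound).** Let $r\ge2$, $n\ge50r$ and $0<\delta\le1/\sqrt2$. On qudits of dimension $r+1$, every query tester for $\mathrm{MPS}(r)$ makes
$$
\Omega\!\left(\min\left\{\frac{n^{1/3}}{\delta^{4/3}},\ \frac{\sqrt n}{\delta\log(n/\delta)}\right\}\right)\ \text{ queries if } r=2,\qquad \Omega\!\left(\frac{\sqrt n}{\delta}\right)\ \text{ queries if } r\ge3 .
$$
The implied constants are absolute.

This also controls the dependence on distance. We get $\mathsf Q_2=\Theta(n^{1/3}/\delta^{4/3})$ for $n^{-1/2}\log^3n\le\delta\le1/\sqrt2$. The same expression is the upper bound of Canonne, Kothari and O'Donnell [CKO25] for testing uniformity of a classical distribution. For fixed $r\ge3$ and all $\delta\le1/\sqrt2$, the bound $\sqrt n/\delta$ is tight to within $O(\log^{3/2}n)$.

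Here is the idea behind the case $r\ge3$. To beat $\sqrt n$, a tester must first collect many doubly excited pairs, and then search for a third excitation. Amplitude amplification can find double excitations, but it cannot tell which of them will be useful. We therefore add *decoys*, which are pairs of legal Schmidt rank that are excited more often than the informative ones. Decoys of a single strength could be filtered out, so we use a geometric sequence of strengths.

Masking light elements with heavy ones is familiar from classical distribution testing [BFR+13], and moment matching is also the basis of [Wan26]. Our query-by-query comparison of two ensembles is in the spirit of compressed oracles [Zha19, LZ19] and of adversary bounds for state oracles [BR20]. The new step is the analysis of the decoys. We regard the tester's state as a function of the Schmidt coefficients, and measure its distance from a cubic polynomial at each scale. One query changes a weighted sum of these squared distances very little. A discrete form of Marchaud's inequality from approximation theory (see [DL93]) then bounds the number of useful collisions.

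We do not know whether the logarithms for $r\ge4$ can be removed, and we have not optimized the dependence on $r$.

Section 2 collects tools. Theorems 1.4 and 1.5 are proved in Section 3, and Theorem 1.6 in Section 4.

## 2 Preliminaries for query testing

We write $\psi=|\psi\rangle\langle\psi|$. Two queries implement $e^{i\beta\psi}=Ue^{i\beta|0\rangle\langle0|}U^\dagger$. The *Schmidt weights* of a possibly unnormalized vector are its squared Schmidt coefficients.

### 2.1 Amplitude amplification

Let $A$ and $B$ be projectors. By Jordan's lemma, the space splits into orthogonal subspaces of dimension at most two that are invariant under both. Our first tool is a variant of the effective spectral gap lemma [LMR+11].

**Lemma 2.1 (Amplification from a witness).** Let $|v\rangle$ be a unit vector in the range of $B$, and let $T$ be a positive integer. Suppose $|f\rangle$ is in the range of $A$, with $\langle f|v\rangle=1$ and $\|f\|\le T/2$. Choose $t$ uniformly from $\{0,\dots,T-1\}$, apply $((2B-I)(I-2A))^t$ to $|v\rangle$, and measure $\{A,I-A\}$. Then $A$ is observed with probability at least $1/(16\|Bf\|^2)$.

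*Proof.* Write $v=v_{\rm lo}+v_{\rm hi}$, according to whether the eigenvalue of $BAB$ is below $1/T^2$ or not. Both parts lie in the range of $B$, and
$$1\le |\langle f|Av_{\rm lo}\rangle|+|\langle Bf|v_{\rm hi}\rangle|\le\tfrac12+\|Bf\|\,\|v_{\rm hi}\|.$$
It remains to show that each Jordan block with eigenvalue $\sin^2\alpha\ge1/T^2$ succeeds with probability at least $1/4$. This is clear for $\alpha=\pi/2$. Otherwise, as in [BBHT98], the probability is
$$\mathbb E_t\sin^2((2t+1)\alpha)=\frac12-\frac{\sin 4T\alpha}{4T\sin2\alpha}.$$
If $\sin2\alpha\ge1/T$, we are done. If not, then $\pi/2-\alpha<\pi/(4T)$, and so $\sin4T\alpha\le0$. ∎

The next result is proved in [YLC14] for $B$ of rank one. Jordan's lemma extends it to all $B$.

**Lemma 2.2 (Fixed-point amplification).** Suppose $BAB\succeq\lambda B$. There is a product of $O(\log(2/\eta)/\sqrt\lambda)$ unitaries of the forms $e^{i\alpha A}$ and $e^{i\beta B}$, with angles depending only on $\lambda$ and $\eta$, which maps every unit vector in the range of $B$ to a vector $v'$ with $\|Av'\|^2\ge1-\eta$.

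### 2.2 Antisymmetry and the MPS tester

Fix a cut. Given $j$ registers of $n$ qudits each, let $\Lambda_j$ be the projector that antisymmetrizes their $j$ prefixes. If $|\chi\rangle$ has Schmidt weights $p_i$, then $\|\Lambda_j|\chi\rangle^{\otimes j}\|^2=\sum_{i_1<\dots<i_j}p_{i_1}\cdots p_{i_j}$. Choosing the distinct indices one at a time shows that
$$
\max_ip_i\le\beta\ \text{ and }\ \sum_ip_i\ge j\beta\quad\Longrightarrow\quad\|\Lambda_j|\chi\rangle^{\otimes j}\|^2\ge\frac1{j!}\prod_{i=0}^{j-1}(j-i)\beta=\beta^j. \tag{1}
$$

The rank tester of O'Donnell and Wright [OW15] projects onto the Schur–Weyl components with at most $r$ rows. Soleimanifar and Wright [SW22] showed that these projectors commute when applied to the prefixes of the different cuts. Their product $\Pi_{\rm MPS}$ is the accepting projector of the MPS tester. We use two of its properties.

- It fixes every tensor power of a state in $\mathrm{MPS}(r)$.
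- It annihilates every vector that, for some cut, is antisymmetric in $r+1$ of the prefixes. This follows from the branching rule, since a diagram with at most $r$ rows has no column of height $r+1$.

## 3 Algorithms for testing matrix product states

### 3.1 The amplified MPS tester

In this subsection, implied constants may depend on $r$.

**Definition 3.1 (The amplified MPS tester).** Given integers $m$ and $T$, prepare $|v\rangle=|\psi\rangle^{\otimes(rm+1)}$. Run the procedure of Lemma 2.1 with
$$A=I-\Pi_{\rm MPS},\qquad B=I^{\otimes rm}\otimes\psi,$$
and reject if $A$ is observed.

This takes $O(m+T)$ queries. If $|\psi\rangle\in\mathrm{MPS}(r)$, then both reflections fix $|v\rangle$ and the tester always accepts. For soundness we must construct a witness. We begin by dividing the distance from $\mathrm{MPS}(r)$ among the cuts.

**Lemma 3.2 (Soft truncation).** Let $|\psi\rangle$ be $\delta$-far from $\mathrm{MPS}(r)$. There are operators $G_1,\dots,G_{n-1}$, with $G_k$ acting on the suffix of cut $k$, such that the following hold for $\varepsilon_k=\|G_k|\psi\rangle\|^2$.

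1. $\sum_kG_k^\dagger G_k\preceq I$.
2. Every Schmidt weight of $G_k|\psi\rangle$ across cut $k$ is at most $\varepsilon_k/(r+1)$.
3. $\sum_k\varepsilon_k\ge\delta^2$.

*Proof.* Set $M_n=I$. For $k=n-1,\dots,1$, take the Schmidt decomposition $M_{k+1}|\psi\rangle=\sum_i\sqrt{\lambda_i}|a_i\rangle|b_i\rangle$ across cut $k$, with the weights in decreasing order and padded with zeros. Define
$$
F_k=\sum_{i\le r,\ \lambda_i>0}\sqrt{1-\lambda_{r+1}/\lambda_i}\;|b_i\rangle\langle b_i|,\qquad M_k=F_kM_{k+1},\qquad G_k=(I-F_k^2)^{1/2}M_{k+1}.
$$
Then $G_k^\dagger G_k=M_{k+1}^\dagger M_{k+1}-M_k^\dagger M_k$. The sum telescopes to $I-M_1^\dagger M_1$, which proves item 1. The Schmidt weights of $G_k|\psi\rangle$ are $\min\{\lambda_i,\lambda_{r+1}\}$. The largest $r+1$ of these are equal, which proves item 2.

Let $S_k$ be the range of $M_k^\dagger$, viewed as a subspace of the suffix of cut $k$. Since $M_k^\dagger=M_{k+1}^\dagger F_k$, we have $\dim S_k\le r$ and $S_k\subseteq\mathbb C^{d_{k+1}}\otimes S_{k+1}$. Hence every unit vector in $\mathbb C^{d_1}\otimes S_1$ belongs to $\mathrm{MPS}(r)$. If $P$ projects onto this space, then $M_1=M_1P$, and so
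$$\|M_1|\psi\rangle\|^2\le\|P|\psi\rangle\|^2\le1-\delta^2 .$$
This proves item 3. ∎

Next we build a witness on $r+1$ registers, labelled $0,\dots,r$. For a vector $g$ on these registers and $S\subseteq\{0,\dots,r\}$, let $g^S$ be the result of applying $\langle\psi|$ to each register outside $S$.

**Proposition 3.3 (A small witness).** Let $|\psi\rangle$ be $\delta$-far from $\mathrm{MPS}(r)$. There is a vector $g$ with $g^\emptyset=1$ which is a sum of vectors, each antisymmetric in the $r+1$ prefixes of some cut. Moreover, for every $S$, writing $j=|S\setminus\{0\}|$,
$$
\|g^S\|^2=\begin{cases}O(1)&\text{if } j=0,\\ O\big(\delta^{-2}(n/\delta^2)^{j-1}\big)&\text{if } j\ge1.\end{cases}\tag{2}
$$

*Proof.* First suppose that, at some cut, all Schmidt weights of $|\psi\rangle$ are at most $1/(r+1)$. By (1), the vector $\Lambda_{r+1}|\psi\rangle^{\otimes(r+1)}$ has norm $\Omega(1)$. Dividing it by its squared norm gives the required $g$.

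Otherwise, let $K=\{k:\varepsilon_k\ge\delta^2/2n\}$, and let $\varepsilon=\sum_{k\in K}\varepsilon_k\ge\delta^2/2$. Fix $k\in K$. Let $\sqrt\lambda\,|a\rangle|b\rangle$ be the top Schmidt term of $|\psi\rangle$ across cut $k$, so that $\lambda>1/(r+1)$. Put
$$|\chi\rangle=(I-|a\rangle\langle a|)\,G_k|\psi\rangle,\qquad |y\rangle=\Lambda_{r+1}\big(|a\rangle|b\rangle\otimes|\chi\rangle^{\otimes r}\big).$$
With $\beta=\varepsilon_k/(r+1)$, the Schmidt weights of $|\chi\rangle$ are at most $\beta$, and their sum is at least $\varepsilon_k-\beta=r\beta$. We claim that
$$
\langle y|\big(|\psi\rangle\otimes(G_k|\psi\rangle)^{\otimes r}\big)=\frac{\sqrt\lambda}{r+1}\,\|\Lambda_r|\chi\rangle^{\otimes r}\|^2=\Omega(\varepsilon_k^r).\tag{3}
$$
Indeed, applying $\langle b|$ to the suffix of register $0$ turns $|\psi\rangle$ into $\sqrt\lambda|a\rangle$. Any permutation that moves this prefix pairs $|a\rangle$ with a prefix of $|\chi\rangle$, and contributes zero. The other permutations sum to $\Lambda_r/(r+1)$, which commutes with $(I-|a\rangle\langle a|)^{\otimes r}$. This gives the equality, and (1) gives the estimate.

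Let $y_k$ be $y$ divided by the number in (3), so that $\|y_k\|=O(\varepsilon_k^{-r/2})$. Define
$$g_k=\big(I\otimes(G_k^\dagger)^{\otimes r}\big)y_k,\qquad g=\sum_{k\in K}\frac{\varepsilon_k}{\varepsilon}\,g_k .$$
Then $g_k^\emptyset=1$. Since $G_k$ acts on the suffix, $g_k$ is still antisymmetric in the prefixes.

The functional $\langle\psi|G_k^\dagger$ has norm $\sqrt{\varepsilon_k}$. Therefore $g_k^S$ is obtained from a vector of norm $O(\varepsilon_k^{-j/2})$ by applying $G_k^\dagger$ to each register of $S\setminus\{0\}$. When $j=0$, the triangle inequality gives (2).

When $j\ge1$, we use item 1 of Lemma 3.2, which implies $\|\sum_kG_k^\dagger\xi_k\|^2\le\sum_k\|\xi_k\|^2$ for all vectors $\xi_k$. Applying this on one register of $S\setminus\{0\}$ gives
$$
\|g^S\|^2=O\Big(\varepsilon^{-2}\sum_{k\in K}\varepsilon_k\cdot\varepsilon_k^{-(j-1)}\Big)=O\big(\delta^{-2}(n/\delta^2)^{j-1}\big).\qquad∎
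$$

*Proof of Theorem 1.4.* Take $m=\lceil n/(\delta^2x)\rceil$, and let $|\psi\rangle$ be $\delta$-far. Divide the first $rm$ registers into blocks of size $m$, labelled $0,\dots,r-1$. For each $i<r$, place register $i$ of $g$ at an independent uniformly random position in block $i$. Place register $r$ of $g$ last, and fill the remaining positions with $|\psi\rangle$. Let $f$ be the average of the resulting vectors. Then $\langle f|v\rangle=1$, and $Af=f$ by Section 2.2.

We bound the norms by the Hoeffding decomposition. Insert $I=\psi+(I-\psi)$ on registers $0,\dots,r-1$ of $g$, and let $S$ be the set on which $I-\psi$ is chosen. After placement, this component depends only on the positions assigned to $S$. Different sets $S$, and different positions for the same $S$, give orthogonal vectors. By (2) and $n/(\delta^2m)\le x$,
$$
\|f\|^2\le\sum_{S\subseteq\{0,\dots,r-1\}}\frac{\|g^{S\cup\{r\}}\|^2}{m^{|S|}}=O\Big(\frac{x^{r-1}}{\delta^2}\Big),
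$$
$$
\|Bf\|^2\le\sum_{S\subseteq\{0,\dots,r-1\}}\frac{\|g^{S}\|^2}{m^{|S|}}=O\Big(1+\frac{x^{r-1}}n\Big)=O(1).
$$
By Lemma 2.1, some $T=O(x^{(r-1)/2}/\delta)$, independent of $|\psi\rangle$, makes the tester reject with probability $\Omega(1)$. A constant number of repetitions gives soundness.

Finally, take $x=(n/\delta)^{2/3}$ for $r=2$, and $x=\sqrt n$ for $r=3$. ∎

### 3.2 The cut-search tester

Let $\tau_k$ be the total Schmidt weight of $|\psi\rangle$ across cut $k$, excluding the largest $r$ weights. We first test one cut by growing an antisymmetric state.

**Lemma 3.4 (Testing one cut).** Given $k$ and $0<\tau\le1$, there is a procedure making $O(r^{3/2}\log(2r)/\sqrt\tau)$ queries that never rejects if $\tau_k=0$, and rejects with probability at least $1/2$ if $\tau_k\ge\tau$.

*Proof.* Start with one copy of $|\psi\rangle$. At stage $j=1,\dots,r$, we hold a state in the range of $\Lambda_j$. Append a copy, and apply the sequence of Lemma 2.2 with
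$$A=\Lambda_{j+1},\qquad B=I^{\otimes j}\otimes\psi,\qquad\lambda=\tau/(r+1),\qquad\eta=1/2r .$$
Then measure $\{A,I-A\}$. Reject if all $r$ stages return $A$.

Let $\sigma$ be the reduced state of the prefix. All prefixes remain in the support of $\sigma$. If $\tau_k=0$, this support has dimension at most $r$, so the last stage cannot return $A$.

Suppose $\tau_k\ge\tau$. Both projectors preserve the range of $\Lambda_j\otimes I$. Expanding the antisymmetrizer over cosets gives
$$
(I\otimes\langle\psi|)\,\Lambda_{j+1}\,(I\otimes|\psi\rangle)=\frac1{j+1}\,\Lambda_j\Big(I-\sum_{i=1}^j\sigma^{(i)}\Big),
$$
where $\sigma^{(i)}$ acts on the $i$th prefix. On the range of $\Lambda_j$, each eigenvalue of $\sum_i\sigma^{(i)}$ is a sum of $j\le r$ Schmidt weights with distinct indices. It is therefore at most $1-\tau$. So Lemma 2.2 applies within this range, and each stage fails with probability at most $1/2r$. ∎

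*Proof of Theorem 1.5.* Some $|\phi\rangle\in\mathrm{MPS}(r)$ satisfies $|\langle\phi|\psi\rangle|\ge1-\sum_k\tau_k$ [VC06, Lemma 1]. As observed in [SW22], a $\delta$-far state thus has $\sum_k\tau_k\ge\delta^2/2$.

Let $L=\lceil\log_2n\rceil$. Sort the $\tau_k$ in decreasing order and group them into blocks of sizes $1,2,4,\dots$. This shows that, for some $0\le l<L$, at least $2^l$ cuts have
$$\tau_k\ge\tau^{(l)}:=\frac{\delta^2}{2^{l+1}L}.$$

For each $l$, run Lemma 3.4 coherently on a uniformly random cut, with threshold $\tau^{(l)}$. Amplify its rejection using $O(\sqrt{n/2^l})$ rounds of amplitude amplification [BBHT98]. For the right $l$, this rejects with probability at least $2/3$. It never rejects a state in $\mathrm{MPS}(r)$. Each of the $L$ values of $l$ costs $O(r^{3/2}\log(2r)\sqrt{nL}/\delta)$ queries. ∎

## 4 A lower bound for query testers

Throughout this section, $\lesssim$ hides absolute constants. Fix a tester making $T$ queries, with all measurements deferred to the end. Set
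$$\ell=\lfloor n/2\rfloor,\qquad\theta=48\delta^2/\ell .$$
The hypotheses of Theorem 1.6 give $\theta\le1/r$ and $\ell\theta\le24$. By adding dummy queries, we may assume that $T$ exceeds a large absolute constant. We may also assume $T^2\theta\le1$, since otherwise the theorem holds.

### 4.1 The hard instances

Let $s=1$ if $r=2$, and $s=2$ if $r\ge3$. We use two sets $X,Y$ of unit vectors in $\mathbb R^{s+1}$. Each is the orbit of the following point under coordinate permutations and sign changes.

| | $X$ | $Y$ |
|---|---|---|
| $s=1$ | $(1,0)$ | $(1,1)/\sqrt2$ |
| $s=2$ | $(1,1,0)/\sqrt2$ | $(2,1,1)/\sqrt6$ |

The uniform distributions on $X$ and $Y$ have the same moments through degree $2s$. Indeed, monomials with an odd exponent have mean zero, and $\mathbb E\,x_i^2=1/(s+1)$. For $s=2$, both sets have $\mathbb E\,x_i^4=1/6$ and $\mathbb E\,x_i^2x_j^2=1/12$ for $i\ne j$.

For $z\in\mathbb R^{s+1}$ with $|z|\le1$, define a state of two qudits by
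$$
|\varphi(z)\rangle=\sqrt{1-|z|^2}\;|\mathrm{vac}\rangle+\sum_{i=1}^{s+1}z_i|ii\rangle,\qquad|\mathrm{vac}\rangle=\frac1{\sqrt{r-s}}\sum_{i=s+2}^{r+1}|ii\rangle .
$$
Our inputs are products of $\ell$ such pairs, followed by one fixed qudit if $n$ is odd.

Put $\rho_j=2^j\sqrt\theta$, and let $J\ge0$ be the largest integer with $\rho_{J+2}^2\le1/T$. Then
$$\rho_J^2\le1/T,\qquad4^{-J}\lesssim\theta T,\qquad J+1\lesssim\log(n/\delta).\tag{4}$$
Each pair independently chooses a *level* $j\in\{0,\dots,J+2\}$ with probability $w_j$ proportional to $(j+1)^{-2}$. Thus $w_j\ge0.6/(j+1)^2$.

- In the *yes ensemble*, a pair at level $j$ draws $z$ uniformly from $\rho_jX$. Call the resulting distribution of $z$ $\mu$.
- The *no ensemble* is the same, except that pairs at level $0$ draw $z$ uniformly from $\rho_0Y$.

The pairs at positive levels are the decoys.

**Proposition 4.1.** Every yes instance lies in $\mathrm{MPS}(r)$. A no instance is $\delta$-far from $\mathrm{MPS}(r)$ with probability at least $0.99$.

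*Proof.* Every point of $X$ has a zero coordinate, so the pairs of a yes instance have Schmidt rank at most $r$.

In a no instance, a pair at level $0$ has $r+1$ Schmidt weights, each at least $\theta/6$. Its overlap with $\mathrm{MPS}(r)$ is therefore at most $1-\theta/6$. By Hoeffding's inequality, there are at least $\ell/4$ such pairs with probability at least $0.99$.

The overlap of a product of pairs is at most the product of their overlaps. We recall the argument of [SW22], which does not need the pairs to be identical. The prefix Schmidt vectors of $|\phi\rangle\in\mathrm{MPS}(r)$ at cut $2$ each have Schmidt rank at most $r$. Contracting $|\phi\rangle$ with the first pair thus gives a vector whose squared norm is at most that pair's overlap. This vector is again a multiple of a state in $\mathrm{MPS}(r)$, so we may induct.

The total overlap is at most $(1-\theta/6)^{\ell/4}\le e^{-2\delta^2}\le1-\delta^2$. ∎

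We must also choose the oracle. The first pair is always supported on the vectors $|ii\rangle$. After relabelling basis vectors, we may therefore assume that $|0\rangle$ is orthogonal to all our inputs. Take
$$U=I-(|0\rangle-|\psi\rangle)(\langle0|-\langle\psi|).$$
This exchanges $|0\rangle$ and $|\psi\rangle$, and is its own inverse. It also fixes a known basis vector, so a controlled query can be simulated by one ordinary query and controlled swaps.

Let $\Psi_t$ be the tester's state after $t$ queries, regarded as a function of the $\ell$ parameters of a yes instance. It is a vector-valued element of $L^2(\mu^{\ell})$, with norm one at every point. Define $\Psi_t^{\rm no}$ in the same way for the no ensemble. Let $V$ be the isometry that tensors a function pointwise with the input state. In this notation a query is
$$U=I-WW^\dagger,\qquad W=|0\rangle-V .$$

### 4.2 Counting useful collisions

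Let $N_k$ be the following orthogonal projector on the parameter of pair $k$. Its range consists of the functions that are supported on level $0$ and orthogonal to all polynomials of degree at most $s-1$. We use the same notation in both ensembles. Put
$$N_S=\sum_{k\in S}N_k,\qquad N=N_{[\ell]},\qquad\overline N=\max_{t\le T}\,\langle\Psi_t|N|\Psi_t\rangle .$$
Informally, $N$ counts the informative pairs that the tester has seen excited at least $s$ times. Note that $\overline N$ refers only to the yes ensemble.

**Proposition 4.2 (A tester needs collisions).** $T^2\theta\,(1+\overline N)\gtrsim1$.

*Proof.* Condition on the set $R$ of level-$0$ pairs and on the parameters of the decoys. This information has the same distribution in both ensembles. We define operators for each conditioning and take their direct sum. The squared-norm inequalities below are preserved by this averaging.

Let $\iota:L^2(X)\to L^2(Y)$ send $p|_X$ to $p|_Y$ for every polynomial $p$ of degree at most $s$, and let it vanish on the orthogonal complement. By moment matching, $\iota$ is a well-defined partial isometry. Put $\Gamma=\iota^{\otimes R}$. This is a contraction that preserves constant functions and satisfies $\Gamma N_k=N_k\Gamma$. We will show that it almost commutes with a query. Subscripts $X$ and $Y$ indicate the ensemble.

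Let $Z$ be the isometry $f(x)\mapsto f(x)\sum_ix_i|ii\rangle$. On polynomials of degree at most $s-1$ we have
$$\iota Z_X=Z_Y\iota,\qquad\iota^\dagger Z_Y=Z_X\iota^\dagger.\tag{5}$$
Expand $V$ according to the set $S\subseteq R$ of pairs that are orthogonal to $|\mathrm{vac}\rangle$. The terms have orthogonal ranges. Apart from fixed tensor factors, the term for $S$ is $Z^{\otimes S}$ multiplied by $\sqrt{\theta^{|S|}(1-\theta)^{|R\setminus S|}}$. Write $\mathbb E_S$ for the expectation under these squared coefficients.

*Step 1: bounding $D=\Gamma V_X-V_Y\Gamma$.* The operator $\Gamma Z_X^{\otimes S}-Z_Y^{\otimes S}\Gamma$ has norm at most $2$. By (5), it vanishes on the kernel of $N_S$. Hence
$$\|D\Phi\|^2\le4\,\mathbb E_S\langle\Phi|N_S|\Phi\rangle=4\theta\,\langle\Phi|N|\Phi\rangle.\tag{6}$$

*Step 2: bounding $D'=\Gamma^\dagger V_Y-V_X\Gamma^\dagger$.* The operator $\Gamma^\dagger Z_Y^{\otimes S}-Z_X^{\otimes S}\Gamma^\dagger$ has the same two properties. It also intertwines $N_{R\setminus S}$, and $N_{R\setminus S}\preceq N$. Hence
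$$
\|(N+1)^{-1/2}D'\Phi\|^2\le4\,\Big\langle\Phi\Big|\,\mathbb E_S\frac{N_S}{N_{R\setminus S}+1}\,\Big|\Phi\Big\rangle .
$$
On a joint eigenspace of the $N_k$ with $N=a$, the expectation is
$$
\sum_{b=1}^a\binom ab\frac{b}{a-b+1}\,\theta^b(1-\theta)^{a-b}=\sum_{b=1}^a\binom a{b-1}\theta^b(1-\theta)^{a-b}\le\frac\theta{1-\theta}\le2\theta .
$$
Taking adjoints gives
$$\|D'^\dagger\Psi\|^2\le8\theta\,\langle\Psi|N+1|\Psi\rangle.\tag{7}$$

*Step 3: summing over queries.* Direct expansion shows that
$$\Gamma U_X-U_Y\Gamma=DW_X^\dagger-W_YD'^\dagger .$$
We have $\|W_Y\|=\sqrt2$. We also have $W_X^\dagger\Psi_t=\langle0|(\Psi_t-U_X\Psi_t)$, so $\|N^{1/2}W_X^\dagger\Psi_t\|\le2\overline N^{1/2}$. By (6) and (7), each query contributes an error of norm at most $8\sqrt{\theta(1+\overline N)}$. The tester's other operations commute with $\Gamma$ and $N$. Since $\Gamma\Psi_0=\Psi_0^{\rm no}$,
$$\|\Gamma\Psi_T-\Psi_T^{\rm no}\|\le8T\sqrt{\theta(1+\overline N)} .$$
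By Proposition 4.1, the rejecting part of $\Psi_T^{\rm no}$ has norm at least $\sqrt{0.66}$. The rejecting part of $\Gamma\Psi_T$ has norm at most $\sqrt{1/3}$. So the left side exceeds $1/5$. ∎

The purpose of the decoys is to keep $\overline N$ small.

**Theorem 4.3 (Decoy theorem).** For any $T$-query algorithm run on the yes ensemble,
$$
\overline N\lesssim\begin{cases}T^2\theta\,(J+1)^4+\ell\,\theta T&\text{if } s=1,\\ T^2\theta+\ell\,(\theta T)^2&\text{if } s=2.\end{cases}
$$

Before proving this, we deduce the lower bound.

*Proof of Theorem 1.6.* Let $s=2$. Since $\ell\theta\le24$ and $T^2\theta\le1$, Theorem 4.3 gives $\overline N\lesssim1$. Proposition 4.2 then gives $T\gtrsim\theta^{-1/2}\gtrsim\sqrt n/\delta$.

Let $s=1$. The same two results show that at least one of
$$T^2\theta,\qquad(T^2\theta)^2(J+1)^4,\qquad\ell\,\theta^2T^3$$
is $\gtrsim1$. Thus $T\gtrsim\min\{\theta^{-1/2}/(J+1),\,(\ell\theta^2)^{-1/3}\}$. Substituting the value of $\theta$ and using (4) finishes the proof. ∎

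### 4.3 Proof of the decoy theorem

We first study a single pair. Let $f$ be a function on the support of $\mu$, with values in a Hilbert space, such that $\|f(z)\|\le1$ everywhere. Polynomials will have coefficients in that Hilbert space.

For $0\le j\le J$, the *window* $\Omega_j$ is the union of levels $j$, $j+1$ and $j+2$. Define
$$
\|f\|_j^2=\frac1{w_j}\sum_{z\in\Omega_j}\mu(z)\|f(z)\|^2,\qquad E_q(j)=\min_{\deg p\le q}\|f-p\|_j .
$$
Since $|X|\le12$ and $w_{j+2}\ge w_j/9$, the norm $\|\cdot\|_j$ agrees with the maximum norm on $\Omega_j$ up to absolute constants.

Our first lemma says that cubic approximation at all larger scales controls approximation of lower degree at a given scale.

**Lemma 4.4 (Discrete Marchaud inequality).** For $a\in\{1,2,3\}$ and $0\le j\le J$,
$$E_{a-1}(j)\lesssim\sum_{i=j}^J2^{-a(i-j)}E_3(i)+2^{-a(J-j)} .$$

*Proof.* Let $p_i$ be a best cubic approximation on $\Omega_i$. Put $p_{J+1}=0$ and $q_i=p_i-p_{i+1}$. On levels $i+1$ and $i+2$ we have $\|q_i(z)\|\lesssim e_i$, where $e_i=E_3(i)+E_3(i+1)$ for $i<J$, and $e_J=E_3(J)+1$.

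Fix $x\in X$. Since $X=-X$, this bounds the cubic $t\mapsto q_i(t\rho_ix)$ at the four points $t=\pm2,\pm4$. By interpolation, each of its coefficients has norm $\lesssim e_i$. For $j\le i$, the homogeneous part of $q_i$ of degree $b$ therefore has norm $\lesssim2^{-b(i-j)}e_i$ on $\Omega_j$.

Now $p_j=\sum_{i=j}^Jq_i$. Deleting its homogeneous parts of degree at least $a$ changes it on $\Omega_j$ by $\lesssim\sum_{i=j}^J2^{-a(i-j)}e_i$. What remains has degree at most $a-1$. ∎

Let $\Pi_j$ be the orthogonal projector in $L^2(\mu)$ onto the functions supported on $\Omega_j$ and orthogonal to all polynomials of degree at most $3$. Thus $\|\Pi_jf\|^2=w_jE_3(j)^2$. Define
$$
u_j=\Big(\frac{T^2\rho_j^2}{w_j}+\ell\,2^{5(j-J)}\Big)^{-1},\qquad h=\sum_{j=0}^J\frac{u_j}{w_j}\,\Pi_j,
$$
so that $\langle f|h|f\rangle=\sum_ju_jE_3(j)^2$. The quantity $\rho_j^2/w_j$ grows by a factor of at most $16$ from one level to the next. Hence the weights satisfy
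$$
u_j\le2^{5(i-j)}u_i\ \ (j\le i),\qquad u_j\le\frac{2^{5(J-j)}}{\ell},\qquad\frac{u_j\rho_j^2}{w_j}\le\frac1{T^2}.\tag{8}
$$

Let $v$ be the isometry $f(z)\mapsto f(z)\otimes|\varphi(z)\rangle$. The next lemma shows that $h$ is nearly unaffected by it.

**Lemma 4.5 (Adding one pair).** With $F=\langle f|h|f\rangle+1/\ell$,
$$
\big|\langle vf|h|vf\rangle-\langle f|h|f\rangle\big|\lesssim\frac FT,\qquad\|(hv-vh)f\|^2\lesssim\frac F{T^2}.
$$

*Proof.* Put $b_j=\sum_{i=j}^J2^{-3(i-j)}E_3(i)+2^{-3(J-j)}$. The first two inequalities in (8) give
$$
\sqrt{u_j}\,b_j\le\sum_{i=j}^J2^{-(i-j)/2}\sqrt{u_i}\,E_3(i)+\frac{2^{-(J-j)/2}}{\sqrt\ell}.
$$
By Young's convolution inequality,
$$\sum_ju_jb_j^2\lesssim F.\tag{9}$$
Lemma 4.4, with $a=3$ and $a=2$, and the definition of $b_j$ give
$$E_3(j)\le E_2(j)\lesssim b_j,\qquad2^{j-J}E_1(j)\lesssim b_j,\qquad2^{3(j-J)}\le b_j .$$

The components of $vf$ are the functions $z_if$ and $(1+\kappa)f$, where
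$$\kappa=\sqrt{1-|z|^2}-1=-|z|^2/2+O(|z|^4).$$
On $\Omega_j$ we have $|z|\le4\rho_j$. Since $\Pi_j$ annihilates $z_i$ times any quadratic,
$$\|\Pi_jz_if\|+\|z_i\Pi_jf\|\lesssim\sqrt{w_j}\,\rho_jE_2(j)\lesssim\sqrt{w_j}\,\rho_jb_j.\tag{10}$$
Since $\Pi_j$ annihilates $|z|^2$ times any affine function, and $\rho_j=2^{j-J}\rho_J$,
$$\|\Pi_j\kappa f\|+\|\kappa\Pi_jf\|\lesssim\sqrt{w_j}\,\big(\rho_j^2E_1(j)+\rho_j^4\big)\lesssim\sqrt{w_j}\,\rho_j\rho_Jb_j.\tag{11}$$

For the first claim, these estimates give
$$
\big|\|\Pi_jvf\|^2-\|\Pi_jf\|^2\big|\le2\|\Pi_jf\|\|\Pi_j\kappa f\|+\|\Pi_j\kappa f\|^2+\sum_i\|\Pi_jz_if\|^2\lesssim w_j\rho_J^2b_j^2 .
$$
Multiply by $u_j/w_j$, sum over $j$, and apply (4) and (9).

For the second claim, $(\Pi_jv-v\Pi_j)f$ is supported on $\Omega_j$. By (10) and (11), its norm is $\lesssim\sqrt{w_j}\rho_jb_j$. Each point lies in at most three windows, so (8) and (9) give
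$$
\|(hv-vh)f\|^2\lesssim\sum_j\frac{u_j\rho_j^2}{w_j}\cdot u_jb_j^2\lesssim\frac F{T^2}.\qquad∎
$$

We return to all $\ell$ pairs. Let $h_k$ and $v_k$ be the copies of $h$ and $v$ for pair $k$. Put $H=\sum_kh_k$ and $\mathcal E(\Phi)=\langle\Phi|H|\Phi\rangle$.

**Lemma 4.6 (The potential stays bounded).** $\mathcal E(\Psi_t)\lesssim1$ for all $t\le T$.

*Proof.* Let $\Phi$ have norm at most one at every point. We can apply Lemma 4.5 to pair $k$ by treating the other parameters as part of the value space. Since $V^\dagger h_kV=v_k^\dagger h_kv_k$, summing over $k$ gives
$$|\mathcal E(V\Phi)-\mathcal E(\Phi)|\lesssim\frac{1+\mathcal E(\Phi)}T.\tag{12}$$
Next,
$$
(I-VV^\dagger)HV\Phi=\sum_k\Big(\prod_{l\ne k}v_l\Big)(I-v_kv_k^\dagger)(h_kv_k-v_kh_k)\Phi .
$$
The $k$th term is annihilated by $v_kv_k^\dagger$ and fixed by $v_lv_l^\dagger$ for every $l\ne k$. The terms are therefore orthogonal, and Lemma 4.5 gives
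$$\|(I-VV^\dagger)HV\Phi\|^2\lesssim\frac{1+\mathcal E(\Phi)}{T^2}.\tag{13}$$

Consider the state $\Psi$ just before a query. Decompose it pointwise as
$$\Psi=|0\rangle\Phi_0+V\Phi_1+\Psi',$$
where the query register of $\Psi'$ is orthogonal to $|0\rangle$ and to the input state. All three parts have norm at most one at every point. Since $H$ commutes with $|0\rangle\langle0|$,
$$\mathcal E(\Psi)=\mathcal E(\Phi_0)+\mathcal E(V\Phi_1)+\mathcal E(\Psi')+2\,\mathrm{Re}\,\langle\Psi'|(I-VV^\dagger)HV|\Phi_1\rangle .$$
Let $M=1+\mathcal E(\Phi_0)+\mathcal E(\Phi_1)+\mathcal E(\Psi')$. By (12) and (13), there is an absolute constant $C$ with
$$|1+\mathcal E(\Psi)-M|\le CM/T .$$
The query exchanges $\Phi_0$ with $\Phi_1$ and fixes $\Psi'$, so it leaves $M$ unchanged. For $T\ge2C$, it follows that
$$1+\mathcal E(U\Psi)\le(1+4C/T)\,(1+\mathcal E(\Psi)).$$
The algorithm's other operations commute with $H$. Finally, $\mathcal E(\Psi_0)=0$ because $\Psi_0$ is constant. Hence $1+\mathcal E(\Psi_t)\le e^{4C}$. ∎

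*Proof of Theorem 4.3.* Fix $t\le T$. Let $E_q^{(k)}(j)$ be the approximation errors of $\Psi_t$ as a function of the parameter of pair $k$. By Lemma 4.6,
$$\sum_kE_3^{(k)}(i)^2\lesssim1/u_i\qquad\text{for every } i .$$
From the definition of $N_k$, we have $\langle\Psi_t|N_k|\Psi_t\rangle\le E^{(k)}_{s-1}(0)^2$. Apply Lemma 4.4 with $a=s$ and $j=0$, followed by Minkowski's inequality over $k$. This gives
$$
\langle\Psi_t|N|\Psi_t\rangle^{1/2}\lesssim\sum_{i=0}^J2^{-si}u_i^{-1/2}+\sqrt\ell\,2^{-sJ}.
$$
Now $u_i^{-1/2}\lesssim T\sqrt\theta\,2^i(i+1)+\sqrt\ell\,2^{5(i-J)/2}$. Because $s<5/2$, the contribution of the second term is a geometric sum dominated by $i=J$. Therefore
$$
\langle\Psi_t|N|\Psi_t\rangle^{1/2}\lesssim T\sqrt\theta\,\sum_{i=0}^J(i+1)\,2^{(1-s)i}+\sqrt\ell\,2^{-sJ}.
$$
The remaining sum is at most $(J+1)^2$ when $s=1$, and at most $4$ when $s=2$. Squaring and using $4^{-J}\lesssim\theta T$ proves the theorem. ∎
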